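# A Lyapunov-Free Analysis of Stochastic ADMM for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the theorem of Huang, Chen and Huang that SPIDER-ADMM finds an $\epsilon$-stationary point of a nonconvex finite-sum problem with $\mathcal O(n+n^{1/2}\epsilon^{-1})$ incremental first-order oracle (IFO) calls. The algorithm, step size and penalty parameter are unchanged. The proof compares whole sequences in a single Hilbert norm, and it needs no Lyapunov function, no descent property for an iteration or an epoch, and no bound on the gradient. It covers every constraint matrix of full row rank and, more generally, every matrix satisfying the usual range condition. The original statement also admits matrices of full column rank that violate this condition. We show by a periodic orbit that it is false in that generality.

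## 1. Introduction

The alternating direction method of multipliers (ADMM) (Gabay & Mercier, 1976) solves a linearly constrained problem by updating one block of variables at a time and then the multiplier. Its nonconvex theory rests on bounding the change of the multiplier by the change of the smooth block (Li & Pong, 2015; Hong et al., 2016; Wang, Yin & Zeng, 2019). When that block has a proximal term or is linearized, the bound involves the previous step as well. The usual response is to add correction terms to the augmented Lagrangian until it decreases (Gonçalves et al., 2017; Liu et al., 2017).

For large sums, Huang, Chen & Huang (2019), cited below as HCH, combined linearized ADMM with the SARAH/SPIDER gradient estimator (Nguyen et al., 2017; Fang et al., 2018). They considered

$$
\min_{x,y}\ f(x)+\sum_{j=1}^m g_j(y_j)\quad\text{s.t.}\quad Ax+\sum_{j=1}^mB_jy_j=c,\qquad f=\frac1n\sum_{i=1}^nf_i, \tag{1}
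$$

where each $f_i:\mathbb R^d\to\mathbb R$ is smooth and each $g_j:\mathbb R^p\to\mathbb R$ is convex. Their main result, Theorem 1 with Remark 1, is the IFO bound $\mathcal O(n+n^{1/2}\epsilon^{-1})$.

Their proof constructs a Lyapunov function, shows that it decreases over each epoch, and bounds it from below using a bound on $\nabla f$. The later frameworks of Bian et al. (2020) and Zeng et al. (2024) cover more algorithms and also rely on Lyapunov functions (Table 1). Short proofs are available for unconstrained SPIDER (Lodhi, 2026), where there is no multiplier to control.

**Table 1.** Auxiliary terms in analyses of nonconvex ADMM.

| Reference | Gradient | Terms added to the augmented Lagrangian |
|---|---|---|
| Gonçalves et al. (2017) | exact | previous primal and dual steps |
| HCH | SPIDER | previous primal step, running sum over the epoch |
| Bian et al. (2020) | variance-reduced | previous primal and dual steps, previous error, variance sequence |
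| Zeng et al. (2024) | inexact stochastic | previous steps in all three variables |
| This paper | SPIDER | none |

Two questions arise:

- *Is a Lyapunov function needed for the IFO bound?*
- *Which assumptions of the original theorem are needed?*

### Challenges and Contributions

The difficulty is that the errors of one iteration are controlled by earlier steps. We therefore sum over all iterations before making any comparison. In the resulting norm, delaying a sequence cannot increase its size, and the SPIDER error is at most $L$ times the step sequence. The only monotonicity we use is that of partial sums of squares. Our contributions are as follows.

1. We prove the IFO bound from one variance estimate and four short steps (Appendix A.1), without assuming bounded gradients.
2. We extend the proof, with the same parameters, to matrices $A$ with a kernel. HCH allow full row rank, but their descent estimate requires $A^TA\succ0$.
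3. We show that the printed theorem needs three corrections, concerning the range of $A$, the initial multiplier, and the dependence of a constant on $m$. Our results incorporate all three.

The individual inequalities have known sources. Summing the variance bound is standard for SARAH and SpiderBoost (Nguyen et al., 2017; Wang, Ji et al., 2019). The one-iteration ADMM estimates appear in the works above, including HCH. The inequality in Step 3 is used by Gonçalves et al. (2017, Lemma 3.8), and by HCH for SVRG and SAGA, in both cases together with a decreasing potential. Comparing norms of whole sequences is the small-gain viewpoint, applied to distributed optimization by Nedić et al. (2017). Our contribution is to combine these facts so that no potential has to be designed or analyzed.

### Notations

Write $y=(y_1,\dots,y_m)$, $By=\sum_jB_jy_j$ and $\|x\|_Q^2=x^TQx$. Let $\sigma$ be the smallest positive eigenvalue of $A^TA$, and put $\sigma^A_{\max}=\|A\|^2$ and $\sigma^B_{\max}=\max_j\|B_j\|^2$. For $G\succ0$, $\sigma_{\min}(G)$ is its smallest eigenvalue and $\kappa_G$ its condition number. For $H_1,\dots,H_m\succ0$, $\sigma^H_{\min}$ and $\sigma^H_{\max}$ are the smallest and largest of all their eigenvalues.

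## 2. Preliminaries

We use the stationarity measure of HCH, the squared distance from zero to the subdifferential of the Lagrangian.

**Definition 1.** A random point $(x,y,z)$ is *$\epsilon$-stationary* if $\mathbb E\,\mathcal S(x,y,z)\le\epsilon$, where

$$
\mathcal S(x,y,z)=\|\nabla f(x)-A^Tz\|^2+\sum_{j=1}^m\operatorname{dist}\big(B_j^Tz,\partial g_j(y_j)\big)^2+\|Ax+By-c\|^2 .
$$

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** $F^*:=\inf f+\sum_j\inf g_j>-\infty$.

**Assumption 3.** $A\ne0$, and the range of $A$ contains $c$ and the columns of every $B_j$.

Assumptions 1 and 2 are those of HCH. Assumption 3 is standard (Gonçalves et al., 2017) and is automatic when $A$ has full row rank. It gives $\|A^Tr\|^2\ge\sigma\|r\|^2$ for every constraint residual $r$.

HCH assume that $A$ has full row or column rank, and use this same inequality in the first lemma of their Appendix A.1. Full column rank does not imply it: it can fail for a splitting $y=Ax$ with a tall matrix $A$. Proposition 1(a) shows that their theorem itself fails under full column rank alone.

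## 3. SPIDER-ADMM Method

In this section, we recall the algorithm of HCH. The augmented Lagrangian of (1) is

$$
\mathcal L_\rho(x,y,z)=f(x)+\sum_jg_j(y_j)-\langle z,Ax+By-c\rangle+\frac\rho2\|Ax+By-c\|^2 .
$$

**Algorithm 1 (SPIDER-ADMM).** Choose positive integers $b,q,K$, numbers $\eta,\rho>0$, matrices $G,H_j\succ0$ and any $(x_0,y^0,z_0)$. For $k=0,\dots,K-1$:

1. If $q\mid k$, set $v_k=\nabla f(x_k)$. Otherwise draw a batch $\mathcal I_k$ of $b$ independent uniform indices and set
$$v_k=v_{k-1}+\frac1b\sum_{i\in\mathcal I_k}\big(\nabla f_i(x_k)-\nabla f_i(x_{k-1})\big).$$
2. For $j=1,\dots,m$ in turn, let $y_j^{k+1}$ minimize
$$\mathcal L_\rho(x_k,y_1^{k+1},\dots,y_{j-1}^{k+1},y_j,y_{j+1}^k,\dots,y_m^k,z_k)+\tfrac12\|y_j-y_j^k\|_{H_j}^2 .$$
3. Let $x_{k+1}$ minimize the quadratic $\hat{\mathcal L}_k(x)$ obtained from $\mathcal L_\rho(x,y^{k+1},z_k)$ by replacing $f(x)$ with
$$f(x_k)+\langle v_k,x-x_k\rangle+\tfrac1{2\eta}\|x-x_k\|_G^2 .$$
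4. Set $z_{k+1}=z_k-\rho(Ax_{k+1}+By^{k+1}-c)$.

Output $(x_k,y^k,z_k)$ with $k$ uniform on $\{1,\dots,K\}$.

## 4. Convergence Analysis

In this section, we state the results. All proofs are in Appendix A. Throughout, the parameters satisfy

$$
b=q,\qquad \eta=\frac{2\alpha\sigma_{\min}(G)}{3L}\quad(0<\alpha\le1),\qquad \rho\ge\frac{\sqrt{170}\,\kappa_GL}{\sigma\alpha}. \tag{2}
$$

Equality is the choice in Theorem 1 of HCH, and the larger penalty in their appendix is also covered. Put $M=G/\eta$, $\Lambda=\|M\|$ and $\tau=\rho\sigma$. Since $\sqrt{170}>13$,

$$
\tfrac32LI\preceq M\preceq\Lambda I,\qquad \tau\ge\tfrac{26}3\Lambda . \tag{3}
$$

The updates do not depend on $K$, so we regard the iteration as continuing indefinitely. Let $\ell_k$ and $\mathcal S_k$ be the values of $\mathcal L_\rho$ and $\mathcal S$ at $(x_k,y^k,z_k)$, and define

$$
\begin{gathered}
s_k=x_{k+1}-x_k,\qquad t_k=y^{k+1}-y^k,\qquad r_k=Ax_{k+1}+By^{k+1}-c,\\
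e_k=v_k-\nabla f(x_k),\qquad u_k=\nabla f(x_{k+1})-\nabla f(x_k).
\end{gathered}
$$

We measure a random sequence $\xi=(\xi_0,\dots,\xi_{K-1})$ by the Hilbert norm

$$
[\![\xi]\!]=\Big(\sum_{k=0}^{K-1}\mathbb E\|\xi_k\|^2\Big)^{1/2}.
$$

### 4.1. Convergence Analysis for Full Column Rank

This is the setting in which HCH work, and here $\sigma$ equals their $\sigma^A_{\min}$. We need only one property of the estimator, which holds for any $A$.

**Lemma 1.** Under Assumption 1 and $b=q$, we have $[\![e]\!]^2+[\![u]\!]^2\le L^2[\![s]\!]^2$ for every $K$.

The initial point enters through

$$
w=A^Tz_0-\nabla f(x_0),\qquad \omega=4\|w\|^2/\tau,\qquad \Delta=\ell_0-F^*+\omega .
$$

We also use $c_m=\max\{1,(m-1)/2\}$ and the constants of HCH,

$$
\nu_1=m\big(\rho^2\sigma^B_{\max}\sigma^A_{\max}+\rho^2(\sigma^B_{\max})^2+(\sigma^H_{\max})^2\big),\quad
\nu_2=3(L^2+\Lambda^2),\quad \nu_3=\frac{18L^2+3\Lambda^2}{\sigma\rho^2}.
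$$

**Theorem 1.** Suppose that Assumptions 1–3 and (2) hold and that $A$ has full column rank. Let $\chi=\tau/4$ and $\gamma=\min\{\chi,\sigma^H_{\min}\}$. For every initial point and every $K\ge1$,

$$
\frac1K\sum_{k=1}^K\mathbb E\,\mathcal S_k\le\frac CK,\qquad C=\Big(c_m\nu_1+\nu_2+\frac\sigma4\Big)\frac\Delta\gamma+\frac\omega\rho . \tag{4}
$$

**Remark 1.** The constant $C$ does not involve $n$, $q$ or $K$, and the output is $\epsilon$-stationary once $K\ge C/\epsilon$. For $b=q=\lceil\sqrt n\,\rceil$, the number of IFO calls is at most $n\lceil K/q\rceil+2qK\le n+3qK$. This gives the complexity $\mathcal O(n+n^{1/2}\epsilon^{-1})$.

HCH express their bound through two further sequences, which we need only for comparison. For $k\ge1$ and $\bar k=(\lceil k/q\rceil-1)q$, these are

$$
\begin{aligned}
R_k&=\ell_k+\frac{9L^2+3\Lambda^2}{\tau}\|s_{k-1}\|^2+\frac{2L^2}{\tau q}\sum_{i=\bar k}^{k-1}\mathbb E\|s_i\|^2,\\
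\theta_k&=\mathbb E\Big[\|s_k\|^2+\|s_{k-1}\|^2+\|t_k\|^2+\frac1q\sum_{i=\bar k}^{k}\|s_i\|^2\Big].
\end{aligned}
$$

They leave $x_{-1}$ undefined. We take $x_{-1}=x_0$, so that $R_0=\ell_0$.

**Corollary 1.** In Theorem 1, choose $z_0$ with $w=0$, which is possible because $A^T$ is onto. For every lower bound $R^*$ of $(R_k)_{k\ge0}$,

$$
\frac1K\sum_{k=1}^K\mathbb E\,\mathcal S_k\le\frac{\nu\,(R_0-R^*)}{K\gamma},\qquad \nu=c_m\nu_1+\tfrac34\nu_2+\tfrac54\nu_3 .
$$

Moreover, if $k^*$ minimizes $\theta_k$ over $1\le k\le K$, then the point computed in iteration $k^*$ satisfies $\mathbb E\,\mathcal S_{k^*+1}=\mathcal O(1/K)$.

**Remark 2.** HCH print $3\nu_{\max}$ in place of $\nu$, where $\nu_{\max}=\max_i\nu_i$. For $m\le3$ we have $\nu\le3\nu_{\max}$. Their proof bounds the $m+2$ blocks of $\mathcal S_k$ separately. Adding those bounds gives $3(m\nu_1+\nu_2+\nu_3)$, which exceeds $\nu$ for every $m$. We do not claim the printed constant for $m\ge4$; see Proposition 1(c).

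### 4.2. Convergence Analysis for Arbitrary Rank

When $A$ has a kernel, the penalty gives no descent along it. Only the last estimate in Step 2 of the proof has to change.

**Theorem 2.** Under Assumptions 1–3 and (2), the bound (4) holds for $A$ of any rank, with $\chi=L/(24\alpha)$.

**Remark 3.** In particular, the complexity in Remark 1 holds for every $A$ of full row rank, with arbitrary $B_j$ and $c$.

### 4.3. Counterexamples to the Uncorrected Statement

The following examples account for the differences between our statements and the printed one.

**Proposition 1.** Each of the following occurs on a feasible instance that satisfies all assumptions of HCH, with equality in (2).

(a) The matrix $A$ has full column rank, $n=m=1$, $w=0$ and there is a unique KKT point, yet $\inf_k\mathcal S_k>0$.

(b) Assumption 3 holds, $w\neq0$ and $R_0=\inf_kR_k$, yet $\mathcal S_1>0$.

(c) Assumption 3 holds and $w=0$, yet $\mathcal S_k$ exceeds $\nu_{\max}\theta_k$ by a factor of order $m$ for all $1\le k\le K$.

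## 5. Conclusion

We proved the $\mathcal O(n+n^{1/2}\epsilon^{-1})$ complexity of SPIDER-ADMM, with its original parameters, by comparing norms of whole sequences. The Lyapunov function and the bounded-gradient assumption are both unnecessary. The range condition, in contrast, cannot be replaced by full column rank. We have not treated the online, SVRG and SAGA variants studied by HCH.

## References

Bian, F., Liang, J., and Zhang, X. A stochastic alternating direction method of multipliers for non-smooth and non-convex optimization. arXiv:2012.07401, 2020.

Fang, C., Li, C. J., Lin, Z., and Zhang, T. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

Gabay, D. and Mercier, B. A dual algorithm for the solution of nonlinear variational problems via finite element approximation. *Comput. Math. Appl.*, 2, 1976.

Gonçalves, M. L. N., Melo, J. G., and Monteiro, R. D. C. Convergence rate bounds for a proximal ADMM with over-relaxation stepsize parameter for solving nonconvex linearly constrained problems. arXiv:1702.01850, 2017.

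Hong, M., Luo, Z.-Q., and Razaviyayn, M. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM J. Optim.*, 26, 2016.

Huang, F., Chen, S., and Huang, H. Faster stochastic alternating direction method of multipliers for nonconvex optimization. *ICML*, 2019. We refer to the version arXiv:2008.01296.

Li, G. and Pong, T. K. Global convergence of splitting methods for nonconvex composite optimization. *SIAM J. Optim.*, 25, 2015.

Liu, Q., Shen, X., and Gu, Y. Linearized ADMM for non-convex non-smooth optimization with convergence analysis. arXiv:1705.02502, 2017.

Lodhi, A. Variance reduction note 2: The convergence of SPIDER. arXiv:2610.25304, 2026.

Nedić, A., Olshevsky, A., and Shi, W. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*, 27, 2017.

Nguyen, L. M., Liu, J., Scheinberg, K., and Takáč, M. Stochastic recursive gradient algorithm for nonconvex optimization. arXiv:1705.07261, 2017.

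Wang, Y., Yin, W., and Zeng, J. Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Sci. Comput.*, 78, 2019.

Wang, Z., Ji, K., Zhou, Y., Liang, Y., and Tarokh, V. SpiderBoost and momentum: Faster variance reduction algorithms. *NeurIPS*, 2019.

Zeng, Y., Bai, J., Wang, S., and Wang, Z. A unified inexact stochastic ADMM for composite nonconvex and nonsmooth optimization. arXiv:2403.02015, 2024.

## A. Supplementary Materials

Section A.1 is the complete proof of Theorem 1 and uses nothing from the later subsections. Each iterate takes finitely many values, so all expectations are finite.

### A.1. Convergence Analysis for Full Column Rank

**Proof of Lemma 1.** Suppose that $q\nmid k+1$ and condition on the past. Then $e_{k+1}-e_k$ is the average of $q$ independent copies of $\nabla f_i(x_{k+1})-\nabla f_i(x_k)-u_k$. This vector has mean zero and second moment at most $L^2\|s_k\|^2-\|u_k\|^2$. Since $e_k=0$ whenever $q\mid k$,

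$$
\mathbb E\|e_k\|^2\le\frac1q\sum_{i=q\lfloor k/q\rfloor}^{k-1}\mathbb E\big(L^2\|s_i\|^2-\|u_i\|^2\big). \tag{5}
$$

Sum over $k<K$. Each summand on the right is nonnegative and occurs fewer than $q$ times. ∎

**Proof of Theorem 1.**

*Step 1: the constraint residual.* The optimality condition for $x_{k+1}$, combined with the multiplier update, reads

$$
A^Tz_{k+1}=v_k+Ms_k . \tag{6}
$$

Take differences, with $u_{-1}=e_{-1}=s_{-1}=0$:

$$
-\rho A^Tr_k=u_{k-1}+(e_k-e_{k-1})+M(s_k-s_{k-1})-\mathbf 1_{\{k=0\}}w . \tag{7}
$$

Delaying a sequence does not increase its norm. Hence Assumption 3, the triangle inequality and Lemma 1 give

$$
\rho\sqrt\sigma\,[\![r]\!]\le[\![u]\!]+2[\![e]\!]+2\Lambda[\![s]\!]+\|w\|\le(\sqrt5L+2\Lambda)[\![s]\!]+\|w\| . \tag{8}
$$

By (3), $(\sqrt5L+2\Lambda)^2\le(\frac72\Lambda)^2\le\tau^2/6$. Square (8), use $(a+a')^2\le\frac43a^2+4a'^2$, and divide by $\tau$:

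$$
\rho[\![r]\!]^2\le\frac\tau4[\![s]\!]^2+\omega . \tag{9}
$$

*Step 2: summing the updates.* The $y_j$-subproblem is $1$-strongly convex in $\|\cdot\|_{H_j}$. Counting also its proximal term, the update lowers $\mathcal L_\rho$ by at least $\|t_{k,j}\|_{H_j}^2$.

The $x$-update lowers the quadratic $\hat{\mathcal L}_k$ by exactly $\frac12\|s_k\|_M^2+\frac\rho2\|As_k\|^2$. The difference $\mathcal L_\rho(\cdot,y^{k+1},z_k)-\hat{\mathcal L}_k$ vanishes at $x_k$. By smoothness, its value at $x_{k+1}$ is at most $\frac L2\|s_k\|^2-\langle e_k,s_k\rangle-\frac12\|s_k\|_M^2$.

The $z$-update raises $\mathcal L_\rho$ by $\rho\|r_k\|^2$. Adding these changes over $k<K$ gives

$$
\mathbb E\ell_K+\sigma^H_{\min}[\![t]\!]^2+[\![M^{1/2}s]\!]^2+\frac\rho2[\![As]\!]^2
\le\ell_0+\frac L2[\![s]\!]^2+\sum_{k<K}\mathbb E|\langle e_k,s_k\rangle|+\rho[\![r]\!]^2 . \tag{10}
$$

The sum on the right is at most $[\![e]\!][\![s]\!]\le L[\![s]\!]^2$. Since $M\succeq\frac32LI$, the two middle terms on the right are absorbed by $[\![M^{1/2}s]\!]^2$. Full column rank gives $\frac\rho2[\![As]\!]^2\ge\frac\tau2[\![s]\!]^2$, so (9) yields

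$$
\chi[\![s]\!]^2+\sigma^H_{\min}[\![t]\!]^2\le\ell_0+\omega-\mathbb E\ell_K . \tag{11}
$$

*Step 3: the last term.* Since $r_{K-1}=(z_{K-1}-z_K)/\rho$,

$$
\ell_K\ge F^*+\frac1\rho\langle z_K,z_K-z_{K-1}\rangle\ge F^*+\frac{\|z_K\|^2-\|z_{K-1}\|^2}{2\rho}.
$$

The nonnegative numbers $\mathbb E\|z_K\|^2$ cannot decrease by a fixed positive amount forever. Hence $\ell^*:=\limsup_K\mathbb E\ell_K\ge F^*$. The left side of (11) is nondecreasing in $K$, so for every $K$

$$
\chi[\![s]\!]^2+\sigma^H_{\min}[\![t]\!]^2\le\ell_0+\omega-\ell^*\le\Delta . \tag{12}
$$

*Step 4: stationarity.* By (6), $\nabla f(x_{k+1})-A^Tz_{k+1}=u_k-e_k-Ms_k$. By Lemma 1, this sequence has squared norm at most $3(L^2+\Lambda^2)[\![s]\!]^2=\nu_2[\![s]\!]^2$. The optimality condition for $y_j^{k+1}$ reads

$$
\rho B_j^T\Big(As_k+\sum_{i>j}B_it_{k,i}\Big)-H_jt_{k,j}\in\partial g_j(y_j^{k+1})-B_j^Tz_{k+1}. \tag{13}
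$$

By Cauchy–Schwarz, the vector on the left has squared length at most

$$
\big(\rho^2\sigma^B_{\max}\sigma^A_{\max}+(m-j)\rho^2(\sigma^B_{\max})^2+(\sigma^H_{\max})^2\big)\big(\|s_k\|^2+\|t_k\|^2\big).
$$

Summing over $j$ and $k$ gives

$$
\sum_{k=1}^K\mathbb E\,\mathcal S_k\le c_m\nu_1\big([\![s]\!]^2+[\![t]\!]^2\big)+\nu_2[\![s]\!]^2+[\![r]\!]^2 . \tag{14}
$$

Now (9) and (12) give (4). ∎

### A.2. Convergence Analysis for Arbitrary Rank

**Proof of Theorem 2.** Column rank was used only to pass from (10) to (11), so it suffices to redo that passage. Assumption 1 and (3) remain true with $L/\alpha$ in place of $L$, so we may take $\alpha=1$.

Put $\pi_k=\mathbb E\|s_k\|^2$. Within one epoch, truncated at $K$ if necessary, (5) and Cauchy–Schwarz give

$$
\sum_k\mathbb E|\langle e_k,s_k\rangle|\le\frac L{\sqrt q}\sum_k\Big(\pi_k\sum_{i<k}\pi_i\Big)^{1/2}\le L\Big(\sum_k\sum_{i<k}\pi_i\pi_k\Big)^{1/2}\le\frac L{\sqrt2}\sum_k\pi_k . \tag{15}
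$$

Next consider the term $u_{k-1}+e_k-e_{k-1}$ in (7), which is zero for $k=0$ and equals $v_k-v_{k-1}$ otherwise. If $q\nmid k$, its second moment is at most $L^2\pi_{k-1}$. At a restart $k>0$ it equals $u_{k-1}-e_{k-1}$, whose second moment is at most

$$
2L^2\pi_{k-1}+\frac{2L^2}q\sum_{i=k-q}^{k-2}\pi_i .
$$

The last sum is empty unless $q\ge2$. Thus each $\pi_i$ receives total weight at most $2L^2$, and the sequence has norm at most $\sqrt2L[\![s]\!]$.

Let $P$ be the orthogonal projection onto the range of $A^T$, and let $N=M-\frac32LI\succeq0$. Applying $P$ to (7) gives

$$
\rho\sqrt\sigma\,[\![r]\!]\le\sqrt2L[\![s]\!]+2\sqrt{\Lambda-\tfrac32L}\;[\![N^{1/2}s]\!]+3L[\![Ps]\!]+\|w\| .
$$

By (3), $\Lambda\le3\tau/26$ and $L\le\tau/13$, so

$$
8L+4\big(\Lambda-\tfrac32L\big)+\frac{18L^2}\tau+\frac\tau4\le\Big(\frac{122}{169}+\frac14\Big)\tau\le\tau .
$$

Cauchy–Schwarz with these four weights gives

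$$
\rho[\![r]\!]^2\le\frac L4[\![s]\!]^2+[\![N^{1/2}s]\!]^2+\frac\tau2[\![Ps]\!]^2+\omega .
$$

Insert this and (15) into (10), and use $\rho\|As_k\|^2\ge\tau\|Ps_k\|^2$. The terms in $N$ and $P$ cancel. The remaining coefficient of $[\![s]\!]^2$ is $(\frac32-\frac12-\frac1{\sqrt2}-\frac14)L>L/24$, which proves (11). ∎

### A.3. Comparison with the Original Constants

**Proof of Corollary 1.** When $w=0$, (8) gives $\rho[\![r]\!]^2\le\frac\tau6[\![s]\!]^2$. Steps 2 and 3 then give

$$
\frac\tau3[\![s]\!]^2+\sigma^H_{\min}[\![t]\!]^2\le\ell_0-\ell^* .
$$

In particular $\mathbb E\|s_k\|^2\to0$. Hence $\mathbb E(R_k-\ell_k)\to0$ and $R^*\le\ell^*$. It follows that

$$
[\![s]\!]^2+[\![t]\!]^2\le\frac{R_0-R^*}\gamma,\qquad [\![s]\!]^2\le\frac34\cdot\frac{R_0-R^*}\gamma .
$$

Also $(\sqrt5L+2\Lambda)^2\le(\frac5{18}+\frac43)(18L^2+3\Lambda^2)$, so (8) gives $[\![r]\!]^2\le\frac53\nu_3[\![s]\!]^2$. Substituting into (14) proves the first claim.

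For $k\ge1$, (5) bounds both $\mathbb E\|e_k\|^2$ and $\mathbb E\|e_{k-1}\|^2$ by $L^2\theta_k$. Therefore (6), (7) and (13) give $\mathbb E\,\mathcal S_{k+1}=\mathcal O(\theta_k)$. Each index $i$ occurs in at most $q+1$ of the inner sums defining the $\theta_k$, so $\sum_{k\ge1}\theta_k\le4\Delta/\gamma$ by (12). This proves the second claim. ∎

### A.4. Counterexamples

**Proof of Proposition 1.** In all three examples, $n=d=p=b=q=1$, $c=0$, $G=\alpha=\sigma=1$ and $L=1/\sqrt{170}$. Thus $\rho=\tau=1$ and $M=\frac32L$.

(a) Take $A=(1,0)^T$, $B_1=(1,\beta)^T$, $g_1=0$ and $H_1=h$, with $\beta,h>0$ chosen below. Let $f'(x)=-Lx$ on $[-1,1]$, let $f'=0$ for $|x|\ge2$, and interpolate linearly in between. Then $f$ is bounded and $L$-smooth, with bounded derivative. The only KKT point is $(x,y,z)=0$.

Write $z=(z',z'')$. While $|x_k|\le1$, (6), (13) and the multiplier update show that the algorithm is the linear recursion

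$$
\begin{gathered}
z'_{k+1}=-Lx_k+\tfrac32Ls_k,\qquad z'_{k+1}-z'_k=-(x_{k+1}+y^{k+1}),\\
z''_{k+1}-z''_k=-\beta y^{k+1},\qquad z'_{k+1}+\beta z''_{k+1}+s_k=ht_k .
\end{gathered}
$$

For small $\varphi>0$, put $\zeta=1-e^{-\mathrm i\varphi}$, $Z=L(\frac52\zeta-1)$ and $Y=-(1+\zeta Z)$. The complex sequence

$$
(x_k,y^k,z'_k,z''_k)=e^{\mathrm i(k+1/2)\varphi}\,(1,\;Y,\;Z,\;-\beta Y/\zeta)
$$

satisfies the first three equations. It satisfies the fourth exactly when

$$
\beta^2+h\zeta^2=\Phi:=\zeta(Z+\zeta)/Y .
$$

As $\varphi\to0$, we have $\Phi=\mathrm iL\varphi+\mathcal O(\varphi^2)$ and $\zeta^2=-\varphi^2+\mathrm i\varphi^3+\mathcal O(\varphi^4)$. The equation is therefore solved by

$$
h=\frac{\operatorname{Im}\Phi}{\operatorname{Im}\zeta^2}=\frac{L+\mathcal O(\varphi)}{\varphi^2},\qquad
\beta^2=\operatorname{Re}\Phi-h\operatorname{Re}\zeta^2=L+\mathcal O(\varphi).
$$

Both numbers are positive when $\varphi=2\pi/T$ for a large integer $T$.

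The real part of the sequence has $x_k=\cos((k+\frac12)\varphi)\in[-1,1]$, so it is a nonconstant periodic run of the algorithm. It never meets the origin, which is a fixed point. Hence $\inf_k\mathcal S_k>0$, although $R_k$ is bounded. Finally, $x_{-1}=x_0$, so the first equation at $k=-1$ gives $w=0$.

(b) Take $m=1$, $f=g_1=0$, $A=B_1=H_1=1$, $x_0=y^0=0$ and $z_0\ne0$. Then $R_0=0$. For $k\ge1$, (6) gives $\ell_k\ge-\frac12z_k^2=-\frac12\Lambda^2s_{k-1}^2$, so $R_k\ge0$. If $\mathcal S_1$ were zero, then $z_1=r_0=0$, which would force $z_0=0$.

(c) Let $m$ be even, $f=0$ and $A=B_j=H_j=1$. Put $\varepsilon_j=1$ for $j\le m/2$ and $\varepsilon_j=-1$ otherwise. Define

$$
a_j=\varepsilon_j+\sum_{i\le j}\varepsilon_i,\qquad g_j(y_j)=\max\{-a_jy_j,\,-2mK\}.
$$

Start from the origin. By (6) and (13), we have $x_k=z_k=0$ and $y_j^k=k\varepsilon_j$ for $k\le K$. Hence $\mathcal S_k=\sum_ja_j^2=\Theta(m^3)$. The same formulas hold at $k=K+1$, so $\theta_k=m$ for $1\le k\le K$, while $\nu_{\max}=3m$.

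Here $R_k=-\frac32mk$ for $k\le K$. So the final printed bound also fails for large $m$ when $R^*$ is the minimum over the computed iterates. ∎
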